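# Depth and Expressivity: Fragments of Fragments Compute the Universal Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragment-biased Graph Neural Networks (GNNs) gain expressivity by passing messages on a higher-level graph whose nodes are fragments of the input. This graph has fragments of its own, so the construction can be repeated. We determine what the Weisfeiler & Leman (WL) test learns from the resulting tower. With the triangle as the only fragment, two connected graphs remain indistinguishable at every depth exactly when they have equally many nodes and their triangle complexes have isomorphic universal covers. Adding edges and any one longer ring or path to the vocabulary gives a complete isomorphism test. We then study how many levels of triangles are needed. In general there is no computable bound, and it is undecidable whether any level separates two given graphs. With a virtual node, depth $d$ is sandwiched between $2^{d-7}$-WL and $(3\cdot 2^d-1)$-WL. Hence $\log_2 n\pm O(1)$ levels are necessary and sufficient for ordinary message passing to identify all graphs with at most $n$ nodes.

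## 1 Introduction

Message-passing GNNs are bounded by the WL test, and a common remedy is to supply them with substructures such as rings and paths. Wollschläger et al. (2024) showed that it matters how these fragments are supplied. Using them as node features (NF) is weaker than giving each fragment its own node (FR). This is in turn weaker than also joining overlapping fragments into a higher-level graph (HLG). For schemes that recover triangles,

$$\text{2-WL}<\text{NF-WL}<\text{FR-WL}<\text{HLG-WL}.$$

Their hierarchy stops after one step of abstraction. To go beyond every $k$-WL test, they enlarge the vocabulary to contain all graphs.

Since HLG maps graphs to graphs, one can also keep the vocabulary fixed and apply HLG again. *What can message passing learn from fragments of fragments, and how many levels does it need?*

Coverings give an obstruction: message passing cannot tell a node from its lifts to a covering space (Angluin, 1980; Eitan et al., 2025). A single triangle lifting fails on many other pairs as well. We show that repeating it removes all of these other failures.

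Our contributions are the following:

- We characterize the limit of the triangle tower. It computes exactly the universal cover of the triangle complex and the number of nodes.
- We show that a fixed vocabulary of three small graphs makes the tower a complete isomorphism test.
- We prove that separation by the triangle tower is undecidable. The required depth has no computable bound, even on a class of graphs where separation is guaranteed.
- We prove that a virtual node reduces the required depth to $\log_2 n\pm O(1)$ on all graphs, and that every level adds expressivity.

## 2 Background

**Notation.** Graphs are simple and undirected. They carry node features, which isomorphisms must preserve. Inputs are finite. Their covers may be infinite but have finite degrees. Consecutive nodes of a *walk* are equal or adjacent. The graph $\mathrm{GR}(G)$ is $G$ with a *virtual node*, which has a new feature and is adjacent to all other nodes.

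**Expressiveness.** For tests $A$ and $B$, we write $A\le B$ if $B$ distinguishes every pair of graphs that $A$ does. We write $A<B$ if, in addition, $B\not\le A$.

**Weisfeiler & Leman.** A coloring is *equitable* if it refines the features and nodes of equal color have equally many neighbors of each color. WL computes the coarsest equitable coloring. It distinguishes $G$ and $H$ if, when run on their disjoint union, it gives them different color histograms.

We index $k$-WL so that 2-WL is equivalent to WL. For $k\ge2$, the following are equivalent (Cai et al., 1992; Hella, 1996):

1. $k$-WL does not distinguish $G$ and $H$.
2. They satisfy the same sentences of the $k$-variable counting logic $C^k$.
3. Duplicator wins the bijective $k$-pebble game on them.

The $n$-WL test identifies every graph with at most $n$ nodes. For every $k$, Cai et al. (1992) construct non-isomorphic *CFI graphs* with $O(k)$ nodes that $k$-WL does not distinguish.

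**Fragmentations.** A *vocabulary* $\mathcal Y$ is a set of connected graphs without features. A *fragment* of $G$ is any node set that induces a graph in $\mathcal Y$, its *type*. The graph $\mathrm{HLG}(G)$ extends $G$ by one node per fragment. This node is adjacent to the elements of its fragment and to the nodes of all other fragments that intersect it.

**Coverings.** The *triangle complex* of a graph is obtained by filling in its triangles. Two walks are *homotopic* if they are related by adding or removing repetitions, and by inserting or deleting a node $b$ between $a$ and $c$ when $\{a,b,c\}$ is a clique. A connected graph is *simply connected* if every closed walk is homotopic to a constant walk. Examples are connected chordal graphs, planar triangulations and all graphs $\mathrm{GR}(G)$.

A *covering* $p:G'\to G$ is a surjection that maps the subgraph induced by each closed neighborhood $N[v]$ isomorphically onto the one induced by $N[p(v)]$. Every connected graph $G$ has a simply connected cover $\tilde G$, unique up to isomorphism. We call it the *universal cover*. It is the 1-skeleton of the universal cover of the triangle complex, and is generally not a tree.

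## 3 Related work

**Fragment-biased and topological GNNs.** The Fragment-WL tests of Wollschläger et al. (2024) and the simplicial and cellular tests of Bodnar et al. (2021a; 2021b) lift the input once. Kunisky & Sawczuk (2026) study how $k$-WL equivalence transfers through one line graph or one intersection graph of cliques.

**Iterated transformations.** The closest result is due to Yang (2026), who proves that 3-WL on iterated line graphs eventually distinguishes all non-isomorphic graphs. In that setting the worst-case depth is at least linear in $n$, and ordinary WL gains nothing at any depth. We obtain completeness with ordinary WL at optimal logarithmic depth. Like Yang, we encode tuples by nodes of an iterated graph, and Corollary 5.4 uses Yang's argument for strictness. Adding nodes for pairs also underlies Deep WL (Grohe et al., 2021). Our upper bound in Theorem 5.2 adapts the support method of Blass et al. (1999).

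**Coverings.** WL colors correspond to universal covering trees (Angluin, 1980; see Bamberger, 2022). Eitan et al. (2025) show that connected complexes with equally many nodes and a common cover are indistinguishable by higher-order message passing. Their examples include a cylinder and a Möbius strip, which we reuse as a gadget. Larrión & Neumann-Lara (2000) show that the clique graph operator preserves coverings. The easy direction of Theorem 4.2 follows these ideas. The converse is, to our knowledge, new.

Chalopin et al. (2015) relate the same universal covers to graph exploration and show that exploration time has no computable bound. Their agent uses port numbers, which let it name and retrace a walk. WL has no such names, and the main work in our proof is to compare walks without them.

## 4 Weisfeiler & Leman Go Higher

We first define the repeated construction. All proofs are in Appendix A.

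**Definition 4.1.** The *tower* over $G$ is given by $T^0(G)=G$ and $T^d(G)=\mathrm{HLG}(T^{d-1}(G))$. The node added in step $d$ for a fragment $f$ is written $\langle f\rangle_d$. It has *level* $d$, its *members* are the elements of $f$, and its feature is the new symbol $(d,\mathrm{type}(f))$. Nodes of $G$ have level $0$. We set

$$\mathrm{HLG}^d\text{-WL}(G):=\mathrm{WL}(T^d(G)).$$

A fragment receives a new node at every later step, and its members may lie on different levels. Depth one is the HLG-WL test. Unless stated otherwise, the vocabulary consists of the triangle alone.

Our main theorem describes the limit, both for nodes and for graphs.

**Theorem 4.2.** *Let $G$ and $H$ be connected, and let $\mathcal Y$ be a vocabulary of cliques that contains the triangle.*

*(a) Nodes $v\in G$ and $w\in H$ have the same color at every depth if and only if some isomorphism $\tilde G\to\tilde H$ maps a lift of $v$ to a lift of $w$.*

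*(b) No depth distinguishes $G$ and $H$ if and only if $\tilde G\cong\tilde H$ and $|V(G)|=|V(H)|$.*

*The "only if" directions hold for every vocabulary that contains the triangle.*

Thus edges and larger cliques add nothing to triangles in the limit. Since a simply connected graph is its own universal cover, we obtain the following.

**Corollary 4.3.** *Any two non-isomorphic simply connected graphs are distinguished at some depth. On a simply connected graph, the color classes are eventually the orbits of the automorphism group.*

In contrast, the regular triangulations of the $4\times16$ and $8\times8$ tori are never distinguished. Both have 64 nodes and are covered by the triangular lattice.

Longer rings and paths remove this obstruction. A ring or path of one fixed size can be used again and again to shorten a cycle, until the tower itself becomes simply connected.

**Theorem 4.4.** *Suppose that $\mathcal Y$ contains the edge, the triangle, and either a ring with at least four nodes or a path with at least three nodes. Then any two non-isomorphic graphs are distinguished at some depth.*

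The additional ring or path need not occur in the input. Together, Theorems 4.2 and 4.4 determine the limit for every vocabulary of rings and paths that contains the edge and the triangle.

## 5 Depth of the Tower

We now return to the triangle vocabulary and ask when the limit is reached.

### 5.1 Without a virtual node

Every finite depth gives a decidable test, but the limit does not.

**Theorem 5.1.** *Deciding whether some depth distinguishes two connected graphs without features is $\Sigma_1$-complete, and hence undecidable. Moreover, no computable function of $n$ bounds the depth needed to distinguish non-isomorphic simply connected graphs with $n$ nodes.*

### 5.2 With a virtual node

A virtual node does not strengthen WL (Wollschläger et al., 2024, Appendix A). Added before the tower is built, it makes the input simply connected, so Corollary 4.3 gives completeness. It also makes convergence fast.

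**Theorem 5.2.** *For every $d\ge 8$,*

$$2^{d-7}\text{-WL}\;\le\;\mathrm{HLG}^d\text{-WL}\circ\mathrm{GR}\;\le\;(3\cdot2^d-1)\text{-WL}.$$

*The upper bound holds for all $d\ge0$, with or without the virtual node.*

Applying the lower bound to $n$-WL and the upper bound to CFI graphs determines the depth up to an additive constant.

**Corollary 5.3.** *With a virtual node, depth $\lceil\log_2n\rceil+7$ identifies every graph with at most $n$ nodes, where $n\ge2$. Depth $\log_2n-O(1)$ is necessary.*

The edges between fragments are essential. Iterating FR in place of HLG never exceeds 3-WL (Remark A.8).

Finally, the Fragment-WL hierarchy continues as an infinite strict chain.

**Corollary 5.4.** *On graphs with node features,*

$$\text{HLG-WL}<\mathrm{HLG}^2\text{-WL}<\mathrm{HLG}^3\text{-WL}<\cdots.$$

## 6 Limitations

Our results concern expressivity. The tower can grow doubly exponentially with its depth, so logarithmic depth does not give an efficient isomorphism algorithm. We use every occurrence of each vocabulary graph, whereas the molecular fragmentation of Wollschläger et al. keeps only selected rings and paths. We do not determine the optimal depth in Theorem 4.4, and we have not optimized the constants in Theorem 5.2.

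## 7 Conclusion

Repeated abstraction can take the place of a large vocabulary. With triangles, message passing learns exactly what coverings allow, although the required depth can exceed every computable bound. Edges together with one longer ring or path make the test complete. A virtual node does so at optimal logarithmic depth. It remains open which sparse parts of the tower retain this power on molecular graphs.

## References

- Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.
- Bamberger, J. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.
- Blass, A., Gurevich, Y., and Shelah, S. Choiceless polynomial time. *Annals of Pure and Applied Logic* 100, 1999.
- Bodnar, C., et al. Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*, 2021a.
- Bodnar, C., et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021b.
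- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Chalopin, J., Godard, E., and Naudin, A. Anonymous graph exploration with binoculars. arXiv:1505.00599, 2015.
- Eitan, Y., Gelberg, Y., Bar-Shalom, G., Frasca, F., Bronstein, M., and Maron, H. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.
- Grohe, M., Schweitzer, P., and Wiebking, D. Deep Weisfeiler Leman. *SODA*, 2021.
- Hella, L. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.
- Kunisky, D. and Sawczuk, H. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.
- Larrión, F. and Neumann-Lara, V. Locally $C_6$ graphs are clique divergent. *Discrete Mathematics* 215, 2000.
- Miller, C. F., III. Decision problems for groups: Survey and reflections. In *Algorithms and Classification in Combinatorial Group Theory*, Springer, 1992.
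- Wollschläger, T., Kemper, N., Hetzel, L., Sommer, J., and Günnemann, S. Expressivity and generalization: Fragment-biases for molecular GNNs. *ICML*, 2024.
- Yang, F. 3-WL in depth: Universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2026.

## A Proofs

We first show that colors detect how fragments overlap. We then use this to transfer homotopies between graphs, and finally prove the theorems in order.

### A.1 Colors and overlaps: Basic definitions and lemmas

Let $T^\infty$ be the union of the graphs $T^d$. Nodes on different levels are adjacent exactly when the lower one is a member of the upper one. Distinct nodes on the same positive level are adjacent exactly when they share a member. In an equitable coloring, the color of a node therefore determines its level and the multiset of its members' colors.

An equitable coloring stays equitable when restricted to a union of color classes. Hence the colors at depth $d+1$ refine those at depth $d$. Likewise, if $\mathcal Y$ contains the triangle, the nodes built from triangles alone form a union of color classes and induce the triangle tower. So the $\mathcal Y$-tower refines the triangle tower.

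In this subsection and the next, $\chi$ is an equitable coloring of a triangle tower over a graph of finite degrees. Every node has finitely many neighbors on each level.

**Lemma A.1.** *Let $x=\langle a,b,c\rangle_\ell$ and $x^*=\langle a^*,b^*,c^*\rangle_\ell$, where each starred node has the color of its unstarred partner. If $y=\langle a,b,e\rangle_\ell$ has no member of color $\chi(c)$, then there is a node $\langle a^*,b^*,e^*\rangle_\ell$ of color $\chi(y)$. It satisfies $\chi(e^*)=\chi(e)$.*

*Proof.* Let $n(\cdot)$ count neighbors of color $\chi(y)$. No node of this color has $c$ as a member, so such a node is adjacent to $x$ exactly when it has $a$ or $b$ as a member. The number that have both is therefore

$$n(a)+n(b)-n(x).$$

This number is positive, and it is the same for the starred nodes. The last assertion follows by comparing member colors. ∎

For nodes $a,b$ on the same positive level, let $\iota(a,b)$ be the set of colors of their common members.

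**Lemma A.2.** *Let $x,x^*$ be as in Lemma A.1. If $a,b$ lie on the same positive level and $\chi(c)\notin\{\chi(a),\chi(b)\}$, then $\iota(a,b)=\iota(a^*,b^*)$.*

*Proof.* Let $e$ be a common member of $a$ and $b$. If $\chi(e)=\chi(c)$, put $e^*=c^*$. Otherwise obtain $e^*$ from Lemma A.1. In both cases $e^*$ has color $\chi(e)$ and is adjacent to $a^*$ and $b^*$. It lies on a lower level, so it is a common member. The reverse inclusion is symmetric. ∎

### A.2 Transferring walks

Here the tower has infinite depth. We represent a walk by a shorter walk one level up, until a single node remains.

**Definition A.3.** A *chain* is a sequence $\mathbf a=(a_0,\dots,a_k)$ of nodes on one level $\ell\ge1$ in which consecutive nodes are adjacent and all colors are distinct.

For $k\ge1$, a *carrier* of $\mathbf a$ is a sequence $\mathbf t=(t_1,\dots,t_k)$ with $t_i=\langle a_{i-1},a_i,c_i\rangle_{\ell+1}$, where $c_i$ is any common member of $a_{i-1}$ and $a_i$. A carrier is again a chain, because its nodes have different sets of member colors.

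For chains of equal length, define $\mathbf a\approx\mathbf a^*$ recursively. We require $\chi(a_i)=\chi(a_i^*)$ for all $i$ and, if $k\ge1$, that they have carriers $\mathbf t\approx\mathbf t^*$. This relation is symmetric.

A *move* replaces $a_j$ by a node $b$ on the same level. The color of $b$ must not occur in $\mathbf a$, and $b$ must be adjacent to each of $a_{j-1},a_j,a_{j+1}$ that exists.

**Lemma A.4.**

1. *If $\mathbf a\approx\mathbf a^*$, then corresponding intervals of the two chains are related by $\approx$, and $\iota(a_{i-1},a_i)=\iota(a^*_{i-1},a^*_i)$ for all $i$.*
2. *For every chain $\mathbf a$, every node of color $\chi(a_0)$ is the first node of some chain $\mathbf a^*\approx\mathbf a$.*
3. *If $\mathbf a\approx\mathbf a^*$, every move $a_j\to b$ can be answered by a move $a_j^*\to b^*$ such that the new chains are related by $\approx$ and $\iota(a_j,b)=\iota(a_j^*,b^*)$.*

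*Proof.* We use induction on $k$, for all levels at once. Write $\alpha_i=\chi(a_i)$.

(1) An interval with at least two nodes is carried by an interval of the carrier, so the first claim follows by induction. The second is Lemma A.2 applied to $t_i$ and $t_i^*$.

(2) The case $k=0$ is trivial. Otherwise choose a carrier $\mathbf t$. The given node $a_0^*$ has a neighbor $t_1^*$ of color $\chi(t_1)$, which by induction starts a chain $\mathbf t^*\approx\mathbf t$. Each $t_i^*$ has one member of color $\alpha_{i-1}$, one of color $\alpha_i$, and one below level $\ell$. Let $a_i^*$ be its member of color $\alpha_i$. For $i<k$, part (1) gives $\alpha_i\in\iota(t_i^*,t_{i+1}^*)$, so $a_i^*$ is also a member of $t_{i+1}^*$. Thus $\mathbf t^*$ is a carrier of $\mathbf a^*$.

(3) For $k=0$, choose a common member $c$ of $a_0$ and $b$. The node $a_0^*$ has a neighbor $\langle a_0^*,b^*,c^*\rangle_{\ell+1}$ with the color of $\langle a_0,b,c\rangle_{\ell+1}$, where the members are named so that their colors match. Apply Lemma A.2.

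Now let $k\ge1$ and take carriers $\mathbf t\approx\mathbf t^*$. Suppose first that $0<j<k$. Make the following four moves on $\mathbf t$, all on level $\ell+1$:

$$
\begin{aligned}
t_j&\to x=\langle a_{j-1},a_j,b\rangle, &\qquad t_{j+1}&\to y=\langle a_j,a_{j+1},b\rangle,\\
x&\to \bar x=\langle a_{j-1},b,c\rangle, & y&\to \bar y=\langle b,a_{j+1},c'\rangle.
\end{aligned}
$$

Here $c$ is a common member of $a_{j-1},b$, and $c'$ is a common member of $b,a_{j+1}$. Each new node shares a member with the node it replaces and with its current neighbors in the chain. Its set of member colors is new. So all four moves are legal, and the result is a carrier of the modified chain $\mathbf a$.

By induction the moves have answers $x^*,y^*,\bar x^*,\bar y^*$. All nodes involved have three members of distinct colors. We identify the answers in turn.

- Since $\iota(t_j^*,x^*)$ contains $\alpha_{j-1}$ and $\alpha_j$, we have $x^*=\langle a_{j-1}^*,a_j^*,b^*\rangle$ for some $b^*$ of color $\chi(b)$.
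- In the same way, $a_j^*$ and $a_{j+1}^*$ are members of $y^*$. After the second move, part (1) gives $\chi(b)\in\iota(x^*,y^*)$. So the third member of $y^*$ is $b^*$.
- Since $\iota(x^*,\bar x^*)=\iota(x,\bar x)$, the node $\bar x^*$ has members $a_{j-1}^*$ and $b^*$. Likewise, $\bar y^*$ has members $b^*$ and $a_{j+1}^*$. Their third members lie below level $\ell$.

Thus $a_j^*\to b^*$ is a move, and the final starred chain on level $\ell+1$ is a carrier of its result. Lemma A.2, applied to $x$ and $x^*$, gives $\iota(a_j,b)=\iota(a_j^*,b^*)$.

If $j=k$, use only $t_j\to x\to\bar x$. If $j=0$, use only $t_1\to y\to\bar y$ and apply Lemma A.2 to $y$ and $y^*$. ∎

### A.3 Universal covers

**Lemma A.5.** *For a vocabulary of cliques, every covering $p:G'\to G$ extends to a covering $\mathrm{HLG}(G')\to\mathrm{HLG}(G)$ by $\langle f\rangle\mapsto\langle p(f)\rangle$.*

*Proof.* A clique through $p(v)$ has a unique lift through $v$. Also, $p$ is injective on the union of two intersecting cliques, because this union lies in a closed neighborhood.

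The extension is a surjective homomorphism. By unique lifting, it is bijective on the neighbors of an old node and surjective on the neighbors of $\langle f\rangle$. Suppose that cliques $g,g'$ meet $f$ and have the same image. Take $a\in f\cap g'$. Then $p(a)\in p(g)$, so $a\in g$ by injectivity on $f\cup g$. Unique lifting gives $g=g'$. The extension is therefore bijective on closed neighborhoods.

It remains to lift a triangle of $\mathrm{HLG}(G)$ through a prescribed lift of one of its nodes. If the triangle contains old nodes, let $c$ be the set of these. Otherwise let $c$ consist of one element from each pairwise intersection of its three fragments. In both cases $c$ is a clique. Lift $c$ so that it contains, or meets, the prescribed lift. Then lift each fragment of the triangle through a node of the lifted $c$. By injectivity on intersecting cliques, these lifts preserve the intersections with $c$. We obtain the required triangle. ∎

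For the converse direction, color each node of the triangle tower $T^\infty(G\sqcup H)$ by the sequence of its WL colors at all depths. Each level is finite, so its partition is eventually constant. This coloring is therefore equitable. By Lemma A.5, it pulls back to an equitable coloring $\chi$ of $T^\infty(\tilde G\sqcup\tilde H)$.

Call an edge of $\tilde G\sqcup\tilde H$ *thick* if it lies in a triangle, and *thin* otherwise. A *piece* is a component of the graph left after deleting the thin edges.

Homotopies preserve the parity of the number of times a closed walk traverses a given thin edge. So every thin edge is a bridge, and the pieces of each cover are arranged in a tree. Collapsing everything beyond each adjacent bridge onto its endpoint retracts the cover onto a given piece and maps cliques to cliques. Hence each piece is simply connected.

An *itinerary* is a sequence $(v_0,e_1,v_1,\dots,e_N,v_N)$ with $N\ge1$, where each $e_i$ is a thick edge containing $v_{i-1}$ and $v_i$. We allow $v_{i-1}=v_i$.

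**Lemma A.6.** *Let $v,w$ be level-0 nodes with $\chi(v)=\chi(w)$. For every itinerary from $v$, there is an itinerary from $w$ of the same length whose nodes $w_i$ satisfy*

$$\chi(v_i)=\chi(w_i)\qquad\text{and}\qquad v_p=v_q\iff w_p=w_q.$$

*Proof.* A *cell* is a thick edge or a one-element subset of a thick edge. A *cell walk* is a sequence of cells in which consecutive cells intersect. A *cell move* replaces an interior entry by a cell that meets this entry and both of its neighbors. The *ground* of a tower node is the set of its level-0 members. By induction on the level, a ground of size two is a thick edge: the third member either has level 0 or has both ground nodes as members.

*Step 1: Contracting loops at fixed length.* An itinerary gives the cell walk $\{v_0\},e_1,\{v_1\},\dots,\{v_N\}$. Suppose that $v_p=v_q$ with $p<q$. We claim that the interval from $\{v_p\}$ to $\{v_q\}$ can be made constant by inserting and deleting interior cells, while always remaining a cell walk.

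The piece is simply connected, so it suffices to simulate each homotopy step. Repetitions and backtracks are removed by deletions. A triangle $abc$ is crossed by

$$(a,ab,b,bc,c)\to(a,ab,bc,c)\to(a,ab,ac,bc,c)\to(a,ac,bc,c)\to(a,ac,c).$$

All these steps are reversible, which proves the claim.

Now *pad* the cell walk by repeating each singleton $M$ times. If $M$ exceeds the length of all intermediate cell walks, the contraction of the padded interval can be performed by cell moves. To delete a cell, overwrite its copies with the preceding cell. To insert a cell, bring a spare copy to the right place by moves $(r,r,s)\leftrightarrow(r,s,s)$ and overwrite it.

There are finitely many itineraries of length $N$ from $v$ or $w$. Fix one $M$ that works for all of them and for all $p,q$. Let $k+1$ be the number of entries in a padded cell walk.

*Step 2: Representing cells.* For a triangle $abc$ on level 0 and $1\le i\le k+2$, put $r_i=\langle a,b,c\rangle_i$ and $s_i=\langle a,b,r_i\rangle_{i+1}$. On level $L=k+4$, the nodes

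$$\langle a,b,r_i\rangle_L\qquad\text{and}\qquad\langle a,r_i,s_i\rangle_L$$

have grounds $\{a,b\}$ and $\{a\}$. Different values of $i$ give different member levels, and hence different colors.

Every cell is thus the ground of level-$L$ nodes of at least $k+2$ colors. Choosing unused colors, we can realize any padded cell walk as the grounds of a chain on level $L$. For any level-$L$ chain with at most $k+1$ nodes whose grounds form a cell walk, we can also realize every cell move by a move.

*Step 3: Transfer.* Realize the given padded itinerary by a chain $\mathbf a$. The node $w$ has a neighbor of color $\chi(a_0)$, which starts a chain $\mathbf a^*\approx\mathbf a$ by Lemma A.4(2). Corresponding grounds have the same size and colors. Consecutive grounds of $\mathbf a^*$ intersect by Lemma A.4(1). They therefore form a padded itinerary from $w$ with $\chi(w_i)=\chi(v_i)$.

Suppose that $v_p=v_q$. Restrict both chains to the interval from the first copy of $\{v_p\}$ to the last copy of $\{v_q\}$. By Steps 1 and 2, interior moves turn the first chain into one whose grounds all equal $\{v_p\}$. Answer these moves using Lemma A.4(3). The resulting starred chain has singleton grounds, and consecutive grounds intersect, so they are all equal. Its end nodes have not moved. Hence $w_p=w_q$.

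The converse follows by exchanging the two chains, which our choice of $M$ allows. ∎

**Proof of Theorem 4.2.** (a) Coverings preserve the colors in every round of WL. The "if" direction thus follows from Lemma A.5.

For "only if", it suffices to consider the triangle tower, by Section A.1. Let $v\in\tilde G$ and $w\in\tilde H$ have the same color under $\chi$. We first show that their pieces have a color-preserving isomorphism taking $v$ to $w$.

If $v$ lies in no triangle, neither does $w$, and both pieces are single nodes. Otherwise let $B_r(v)$ be the ball of radius $r\ge1$ in the piece of $v$. Apply Lemma A.6 to an itinerary that traverses all edges of this ball. The assignment $v_i\mapsto w_i$ is a well-defined, injective, color-preserving homomorphism $B_r(v)\to B_r(w)$ that takes $v$ to $w$. By symmetry there is also one in the other direction. The balls are finite, so they have equally many nodes and edges, and both maps are isomorphisms. König's lemma gives an isomorphism $\varphi$ of the pieces.

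For each node $x$ of the piece, $x$ and $\varphi(x)$ have equally many neighbors of each color, both in total and inside their pieces. We can therefore match their thin edges so that the far endpoints have equal colors. Extend $\varphi$ to the pieces at these endpoints by the previous paragraph, and continue outwards. The bridges by which two pieces were entered are already matched, and removing them leaves the counts equal. Since the pieces form a tree, the process yields an isomorphism $\tilde G\to\tilde H$.

(b) If no depth distinguishes $G$ and $H$, they have equally many nodes. The partition of level 0 is eventually constant, so some $v\in G$ and $w\in H$ have the same color at every depth. Apply (a).

Conversely, by (a), the connected graphs $T^d(G)$ and $T^d(H)$ share a color. In an equitable coloring of a connected graph, the neighbor counts determine which colors occur and, by double counting edges, the ratios of the class sizes. The two histograms are therefore proportional. They are equal because level 0 has the same size in both. ∎

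### A.4 Rings and paths

**Proof of Theorem 4.4.** We show that every component of the tower eventually becomes simply connected. Closed walks are considered up to rotation. The proof uses the following observation.

> (∗) Suppose that a closed walk in $T^{d-1}$ is divided into consecutive segments that lie in fragments $f_1,\dots,f_m$. Then it is homotopic in $T^d$ to the closed walk $\langle f_1\rangle_d,\dots,\langle f_m\rangle_d$.

Indeed, a segment from $x$ to $y$ in $f$ is homotopic to $x,\langle f\rangle_d,y$. The common endpoint of two consecutive segments forms a clique with their two fragment nodes, so it can then be deleted.

Fragments are connected, so the same steps in reverse push any closed walk of $T^d$ down to $T^{d-1}$, and eventually to $G$. As $G$ has finitely many cycles, it suffices to show that every closed walk becomes contractible at some depth.

We use induction on its length $m$, for all depths at once. Walks with $m\le3$ are contractible. A walk with a repeated node splits into shorter closed walks. So let $x_1,\dots,x_m$ be a cycle in $T^d$ with $m\ge4$, with indices read modulo $m$. Let $F$ be the additional ring or path in $\mathcal Y$, and let $L$ be its number of nodes. For $1\le s\le L$, put

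$$y_i^s=\big\langle x_i,\,x_{i+1},\,\langle x_i,x_{i+1}\rangle_{d+s}\big\rangle_{d+L+1}.$$

These nodes are distinct, and they are adjacent whenever their lower indices are equal or consecutive. Write $y_i=y_i^1$, $p_s=y_2^s$ and $q_s=y_3^s$. By (∗), the cycle is homotopic to $y_1,\dots,y_m$. Applying (∗) again gives the closed walk

$$A=\langle y_1,p_1,p_2\rangle,\quad X=\langle p_1,q_1\rangle,\quad B=\langle q_1,q_2,y_4\rangle,\quad\langle y_4,y_5\rangle,\ \dots,\ \langle y_m,y_1\rangle$$

on level $d+L+2$. Since $m\ge4$, the nodes $A,X,B$ induce a path. We extend this path to an induced copy of $F$ on the same level.

- If $F$ is a path, add the fragment nodes of the $L-3$ edges of the path $p_2,\dots,p_{L-1}$.
- If $F$ is a ring, add those of the $L-3$ edges of the path $p_2,\dots,p_{L-2},q_2$.

Now apply (∗) with this copy of $F$ for the segment $A,X,B$, and with single edges for the other $m-2$ steps. The result has length $m-1$, which completes the induction.

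Choose $D$ such that all components of $T^D(G)$ and $T^D(H)$ are simply connected. Up to renaming features, $T^{D+d}(G)=T^d(T^D(G))$. By the last assertion of Theorem 4.2, level-0 nodes that have the same color at every depth lie in isomorphic components of $T^D$. Restricting to level 0 shows that their original components are isomorphic. If all histograms agree, then $G$ and $H$ have equally many nodes in components of each isomorphism type. Hence $G\cong H$. ∎

### A.5 Undecidability

We use two classical results (see Miller, 1992).

- **Novikov–Boone.** There is a finitely presented group $\Lambda$ whose word problem is $\Sigma_1$-complete.
- **Adian–Rabin construction.** Given a finite presentation of a group $\Gamma$ and a word $\omega$, one can compute a finite presentation of a group $\Gamma_\omega$ whose generators include those of $\Gamma$. If $\omega=1$ in $\Gamma$, then $\Gamma_\omega$ is trivial. Otherwise the inclusion of generators embeds $\Gamma$ in $\Gamma_\omega$.

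**Proof of Theorem 5.1.** The problem is in $\Sigma_1$, since one can try each depth in turn.

For hardness, let $\Gamma=\Lambda*\mathbb Z$, let $g$ generate the factor $\mathbb Z$, and let $\omega$ be a word in the generators of $\Lambda$. If $\omega=1$, then $\Gamma_\omega$ is trivial. Otherwise $g$ has infinite order in $\Gamma_\omega$.

Triangulate the presentation complex of $\Gamma_\omega$ and subdivide it barycentrically, so that every 3-cycle bounds a face. Take its 1-skeleton and attach five leaves to every node. The triangle complex of the resulting graph $K$ has fundamental group $\Gamma_\omega$. The generator $g$ is represented by a cycle $C=(c_0,\dots,c_{m-1})$ with $m\ge6$.

Add nodes $p_i^+$ and $p_i^-$ for $i\in\mathbb Z_m$, each adjacent to $c_i$ and $c_{i+1}$. Join $p_i^\pm$ to $p_{i+1}^\pm$ for $0\le i<m-1$. Complete the construction in two ways:

- In $G$, join $p_{m-1}^\pm$ to $p_0^\pm$.
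- In $H$, join $p_{m-1}^\pm$ to $p_0^\mp$.

The new triangles form a cylinder in $G$ and a Möbius strip in $H$, each attached along its central circle $C$. Both strips deformation retract onto $C$, so the fundamental group is unchanged.

The graphs have equally many nodes. They are not isomorphic, because their nodes of degree four induce two $m$-cycles in $G$ and one $2m$-cycle in $H$.

If $\omega=1$, both graphs are simply connected. Some depth distinguishes them by Corollary 4.3.

If $\omega\ne1$, every component of the preimage of $C$ in $\tilde K$ is a two-way infinite path. Both $\tilde G$ and $\tilde H$ consist of $\tilde K$ with an infinite strip attached along each such path. On an infinite strip, the twists disappear after renaming signs. Hence $\tilde G\cong\tilde H$, and by Theorem 4.2 no depth distinguishes $G$ and $H$.

This proves hardness. Given a computable depth bound for non-isomorphic simply connected graphs, running the test on $G,H$ to that depth would decide whether $\omega=1$. So no such bound exists. ∎

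### A.6 The virtual node

Fix $h\ge1$ and $d=h+7$. Let $\chi$ be the WL coloring of $T^d(\mathrm{GR}(G)\sqcup\mathrm{GR}(H))$. Each tuple below lies in one of the two towers, and $z$ denotes the virtual node of that tower. Colors are compared across both towers.

A *sort* is a union of color classes on one level $\ell$, with $1\le\ell<d$, all of whose nodes have $z$ as a member. For $a\in A$ and $b\in B$, where $A,B$ are disjoint sorts on level $\ell$, define

$$\chi(a,b):=\chi(\langle z,a,b\rangle_{\ell+1}).$$

A function on such pairs is *visible* if it depends only on $\chi(a,b)$. The colors $\chi(a)$ and $\chi(b)$ are visible. So is $\iota(a,b)$, by Lemma A.2.

**Lemma A.7.** *Let $A,B,C$ be pairwise disjoint sorts on one level $\ell$. Then the set $\{(\chi(a,c),\chi(c,b)):c\in C\}$ is a visible function of $(a,b)\in A\times B$.*

*Proof.* Suppose that $\chi(a,b)=\chi(a^*,b^*)$, and let $c\in C$. The nodes $a,b,c$ share $z$, so they form a triangle. None of them has the color of $z$. Lemma A.1 gives $c^*\in C$ such that $\langle a,b,c\rangle_{\ell+1}$ and $\langle a^*,b^*,c^*\rangle_{\ell+1}$ have equal colors.

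The node $\langle z,a,c\rangle_{\ell+1}$ has no member of color $\chi(b)$. A second application of Lemma A.1 gives a node of the same color with members $a^*$ and $c^*$. Its third member must be the virtual node. Hence $\chi(a,c)=\chi(a^*,c^*)$, and likewise $\chi(c,b)=\chi(c^*,b^*)$. ∎

**Proof of Theorem 5.2, lower bound.** Suppose that the two towers have equal histograms, and put $k=2^h$. Then $G$ and $H$ have equally many isolated nodes with each feature. Adding the same isolated nodes to two graphs preserves a win for Duplicator. We may therefore delete these nodes and assume that $G$ and $H$ are nonempty and have no isolated nodes.

*Step 1: Encoding tuples.* We define *codes* of height $j\le h$ on level $j+6$. Each code has a *kind* and a *value*, which is a tuple of $2^j$ input nodes.

For each ordered edge $(u,v)$ of the input and each $i\in\{1,\dots,5\}$, the node

$$\big\langle z,\,u,\,\langle z,u,v\rangle_i\big\rangle_6$$

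is a code of height 0, kind $i$ and value $(u)$.

If $a,b$ are codes of height $j$ with distinct kinds $r,s$, then $\langle z,a,b\rangle_{j+7}$ is a code of height $j+1$ and kind $\{r,s\}$. Its value is the concatenation of the two values, taken according to a fixed order on the kinds.

The following facts hold by induction on the height. There are at least five kinds of each height, and their codes form disjoint sorts. The color of a code determines the color, and hence the feature and degree, of each entry of its value. Every tuple $\bar u$ of the right length is the value of exactly

$$\mu(\bar u)=\prod_i\deg(u_i)>0$$

codes of each kind, where degrees are taken in the input graph.

*Step 2: Comparing tuples.* The *pattern* of a tuple records which entries are equal and which are adjacent. We claim that for codes $a,b$ of the same height $j\le h$ and of distinct kinds, the pattern of $\mathrm{val}(a)\mathrm{val}(b)$ is visible.

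Let $j=0$. The two values are equal exactly when $\iota(a,b)$ contains the color of an input node. The nodes $\langle z,u,v\rangle_6$, for input edges $uv$, form a further sort $E$. For $e\in E$, the set $\iota(a,e)$ similarly determines whether $\mathrm{val}(a)$ is an endpoint of the edge. Two distinct values are adjacent exactly when some edge has both as endpoints. This is visible by Lemma A.7.

Let $j\ge1$, and let $R,S$ be the kinds of $a,b$. The color $\chi(a)$ is the pair color of the two codes that are members of $a$. By induction it determines the pattern within $\mathrm{val}(a)$, and the same holds for $b$.

Suppose that $R\cap S=\emptyset$. For $r\in R$ and $s\in S$, let $a_r$ and $b_s$ be the members of these kinds. Then $c=\langle z,a_r,b_s\rangle_{j+6}$ is the only code of kind $\{r,s\}$ for which $\iota(a,c)$ contains a color of kind $r$ and $\iota(c,b)$ contains a color of kind $s$. By Lemma A.7, $\chi(c)$ is visible. By induction it determines the pattern of $\mathrm{val}(a_r)\mathrm{val}(b_s)$. The four choices of $r,s$ give the whole pattern.

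If $R\cap S\ne\emptyset$, then $|R\cup S|=3$. There are at least five kinds of height $j-1$, so some kind $Q$ of height $j$ is disjoint from both $R$ and $S$. Some code $c$ of kind $Q$ has the same value as $a$. By the previous case, $\chi(a,c)$ identifies such codes, and $\chi(c,b)$ gives the required pattern. Lemma A.7 completes the claim.

*Step 3: Counting.* We show that for every $C^k$ formula $\phi(x_1,\dots,x_k)$, the color of a code $a$ of height $h$ determines whether $\mathrm{val}(a)$ satisfies $\phi$. Atomic formulas are covered by Steps 1 and 2, and Boolean combinations are immediate.

For $\phi=\exists^{\ge t}x_i\,\psi$, fix a kind of height $h$ other than that of $a$. The number of witnesses equals

$$\sum_b\frac1{\mu(\mathrm{val}(b))},$$

where $b$ ranges over the codes of this kind whose value satisfies $\psi$ and agrees with $\mathrm{val}(a)$ outside position $i$. By Step 2 and induction on the formula, both conditions are determined by the color of $\langle z,a,b\rangle_d$. By Step 1, so is the weight. The nodes $\langle z,a,b\rangle_d$ are precisely the neighbors of $a$ in certain color classes. By equitability, $\chi(a)$ determines the sum.

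Since the histograms agree, the two towers contain codes of height $h$ with equal colors. Hence $G$ and $H$ satisfy the same sentences of $C^k$. ∎

**Proof of Theorem 5.2, upper bound.** Adding a virtual node preserves a win for Duplicator, so it suffices to treat the tower without one.

Define the *support* by $S(v)=\{v\}$ on level 0, and as the union of the members' supports on higher levels. For all nodes $x$ and all edges $xy$ of $T^d$,

$$|S(y)\setminus S(x)|\le2^d\qquad\text{and}\qquad|S(x)|\le2^{d+1}-1.$$

Both bounds hold for $d=0$. For an edge that is new in $T^d$, either $y$ is a member of $x$, or $y$ has a member $a$ with $S(a)\subseteq S(x)$. In the second case, the other two members of $y$ are adjacent to $a$ in $T^{d-1}$, so each contributes at most $2^{d-1}$ further nodes. The same count bounds the size of a new support by $(2^d-1)+2\cdot2^{d-1}$.

Put $k=3\cdot2^d-1$ and suppose that Duplicator wins the bijective $k$-pebble game. The winning positions form a set $W$ of partial isomorphisms that contains the empty map and is closed under restriction. For $\pi\in W$ with $|\pi|<k$, there is a bijection $\beta:V(G)\to V(H)$ such that $\pi\cup\{u\mapsto\beta(u)\}\in W$ for all $u$.

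The nodes supported in a set $U$ induce $T^d(G[U])$. Hence each $\pi\in W$ extends to an isomorphism $\hat\pi$ between the towers over its domain and its image. We show by induction on the WL round that $x$ and $\hat\pi(x)$ have equal colors whenever $S(x)\subseteq\mathrm{dom}(\pi)$. Their features agree.

For the induction step, restrict $\pi$ to $S(x)$ and fix $0\le j\le2^d$. Playing $j$ further rounds gives a bijection between the $j$-tuples of distinct nodes outside $S(x)$ and those outside $\pi(S(x))$. Each matched pair of tuples extends $\pi$ within $W$.

Consider the neighbors $y$ of $x$ for which $S(y)\setminus S(x)$ is exactly the set of entries of the first tuple. The extension maps them bijectively to the corresponding neighbors of $\hat\pi(x)$, and it preserves the colors of the previous round. Summing over tuples counts every neighbor with $j$ new support nodes exactly $j!$ times on both sides. Dividing by $j!$ and summing over $j$ shows that the multisets of neighbor colors agree.

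The same count, starting from the empty map and ranging over all support sizes, shows that the histograms agree. ∎

**Remark A.8.** Suppose that the edges between overlapping fragments are omitted at every step. By induction, the support of a node of positive level is then a triangle of $G$ that contains the supports of all its neighbors. Adjacent nodes have at most three support nodes in total, so the preceding proof applies with $k=3$ at every depth.

**Proof of Corollary 5.4.** Monotonicity was shown in Section A.1. Fix $d$. By Theorem 5.2, some pair $G,H$ of CFI graphs with virtual nodes is first distinguished at a depth $D>d$. Regard $T^{D-d-1}(G)$ and $T^{D-d-1}(H)$ as input graphs with node features. They are distinguished at depth $d+1$ but not at depth $d$. ∎
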